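\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xt}{\tilde{x}}
\newcommand{\xs}{x^{*}}
\newcommand{\Prop}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}

\title{A Square-Root Law for Batched Constraint-Propagation Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
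\begin{document}
\maketitle

\begin{abstract}
Constraint-propagation rounding (CPR), the rounder of the feasibility pump~2.0, calls a propagation engine after each decision. Liu, Lu and Mazumder recently showed that all LP-integral variables can be fixed in one call, with a guard that falls back to sequential CPR when this batch fails. We ask how many calls a CPR rounding actually needs. Suppose that CPR meets no conflict and moves at most $k$ of $n$ binary variables off their nearest integers. If the order of the variables is prescribed, the answer is $\Theta(k\log(2n/k))$. If the order may be drawn at random and $k\ge\log n$, the answer is its square root, $\Theta(\sqrt{k\log(2n/k)})$. The upper bounds are attained by a parameter-free rounder that halves rejected batches and returns exactly the output of sequential CPR. Its analysis also covers general integers, conflicts, and the pump's own order with random tie-breaking. The lower bounds hold for all randomized algorithms that access the rows through propagation, even when the LP point has a single fractional coordinate.
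\end{abstract}

%======================================================================
\section{Introduction}
\label{sec:intro}

A mixed-integer linear program (MILP) has the form
\begin{equation}\label{eq:milp}
\min\{c^\top x:\ Ax\le b,\ \ell\le x\le u,\ x_j\in\Z\ (j\in I)\}.
\end{equation}
The feasibility pump~\cite{FGL} searches for a feasible point of~\eqref{eq:milp} by repeatedly rounding a point $\xs$ of the LP relaxation and projecting the result $\xt$ onto the relaxation. Since FP~2.0~\cite{FP20}, the standard rounder has been constraint-propagation rounding (CPR). It visits the $n=|I|$ integer variables in some order, fixes each to the nearest value left in its domain, and propagates. One rounding can thus take $n$ consecutive propagation calls.

This chain of calls becomes a bottleneck when the projection is moved to a GPU. Liu, Lu and Mazumder~\cite{PDFP} shorten it by fixing all coordinates that are integral in $\xs$ as one \emph{batch}. A \emph{guard} rejects the batch if propagation finds a contradiction, and they prove that an accepted batch agrees with sequential CPR. After a rejection, their rounder restarts sequentially. A single variable that has to leave its LP value can therefore bring the cost back to about $n$ calls.

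Their theorem suggests a specification for any fast rounder: return what sequential CPR returns in some order. We determine how many propagation calls this specification requires. The relevant parameter is the number $k$ of \emph{displaced} variables, those on which CPR differs from nearest rounding. We make three contributions.
\begin{enumerate}[nosep]
\item \textbf{A square-root bound for recursive guarded CPR} (Sections~\ref{sec:rounder} and~\ref{sec:upper}). We halve a rejected batch and apply the guard to the parts. This reproduces sequential CPR in any given order. We prove that in a random order it makes $O(\log n+\sqrt{k\log(2n/k)})=O(\sqrt n)$ expected calls on conflict-free binary instances. For large $k$ this is far less than one call per displaced variable. The order of FP~2.0 is random enough once its ties are broken at random, at an additional cost of two calls per fractional variable. Theorem~\ref{thm:upper} treats arbitrary MILPs.
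\item \textbf{A matching lower bound} (Section~\ref{sec:lower}). For $\log n\le k\le n$, no algorithm that accesses the rows through propagation does better by more than a constant factor. The algorithm may choose the order, randomize, and propagate arbitrary boxes.
\item \textbf{What the square root requires} (Section~\ref{sec:needs}). The gain is lost if the order is prescribed, if the algorithm reads only the infeasibility flag, or if it is deterministic.
\end{enumerate}
Table~\ref{tab:results} collects the bounds. Sections~\ref{sec:related} and~\ref{sec:background} present earlier work and the model, and Section~\ref{sec:conclusion} discusses the limits of the results.

\begin{table}[htb]
\centering
\begin{tabular}{@{}lllll@{}}
\toprule
order & algorithm & a call returns & number of calls & results\\
\midrule
free & randomized & the box & $\Theta\big(\sqrt{k\log(2n/k)}\big)$ & \ref{cor:binary}, \ref{thm:lower}\\
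prescribed & either kind & the box & $\Theta\big(k\log(2n/k)\big)$ & \ref{cor:binary}, \ref{thm:needs}(i)\\
free & either kind & the flag & $\Omega\big(k\log(2n/k)\big)$ & \ref{thm:needs}(ii)\\
free & deterministic & the box & $\Omega(k)$ & \ref{thm:needs}(iii)\\
\bottomrule
\end{tabular}
\caption{Propagation calls needed for a CPR rounding of a conflict-free binary instance with $n$ variables, at most $k$ of them displaced, for $\log n\le k\le n$.}
\label{tab:results}
\end{table}

%======================================================================
\section{Related work}
\label{sec:related}

In this section, we compare our bounds with those from three areas and identify the ideas that we borrow.

\paragraph{Batched propagation in primal heuristics.}
Sofranac et al.~\cite{Sofranac} parallelize the work inside one propagation call. The bulk rounding of cuOpt~\cite{cuOpt} reduces the number of calls. It uses bulks of size proportional to the square root of the number of remaining variables, and redoes a failed bulk one variable at a time. It does not aim to reproduce CPR. The closest work is~\cite{PDFP}, from which we take the model and the guard (Lemma~\ref{lem:guard}). Our hard instances extend their Example~6.1. We know of no earlier sublinear worst-case bound, and no lower bound, on the number of calls for a CPR rounding.

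\paragraph{Divide and conquer with consistency checks.}
Halving a failed set is a standard technique. It underlies QuickXplain~\cite{Junker} and FastDiag~\cite{FastDiag}; see~\cite{MSJ} for the general problem of minimal sets under a monotone predicate. FastDiag finds a minimal correction set of size $k$ with $O(k\log(2n/k))$ yes/no checks, and Theorem~\ref{thm:upper}(i) is the same count for CPR. By Theorem~\ref{thm:needs}(ii), yes/no checks cannot give our square-root bound.

\paragraph{Random orders in parallel algorithms.}
Karp, Upfal and Wigderson~\cite{KUW} find a maximal independent set of an independence system in $O(\sqrt n)$ rounds of parallel queries. They observe that the longest independent prefix of a random order is either long or excludes many elements. Combined with binary search, this gives $O(\sqrt n\log n)$ propagation calls on covering programs. Blelloch et al.~\cite{BFS} use prefixes to reproduce random-order greedy algorithms on graphs. Anari et al.~\cite{Anari} recursively halve rejected blocks of a random order to sample in $\tilde O(\sqrt n)$ rounds. Our upper bound uses the same symmetry of random orders, but charges the rejections to the displacement. It improves on both the halving bound and the prefix bound. For $k=\sqrt n$, say, these are of order $\sqrt n\log n$, while the optimum is of order $n^{1/4}\sqrt{\log n}$.

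%======================================================================
\section{Background}
\label{sec:background}

In this section, we recall the propagation model of~\cite[Sect.~6.2]{PDFP}, extend it to runs that continue after a contradiction, and state the property of the guard that we need.

\paragraph{Notation.}
Logarithms written $\log$ are binary, and $[N]=\{1,\dots,N\}$. Integer variables have integer or infinite bounds, and $n=|I|$. An \emph{instance} is a program~\eqref{eq:milp} with a feasible point $\xs$ of its LP relaxation. We write $\lfloor\xs_j\rceil$ for the nearest integer, with ties rounded up.

\paragraph{Propagation.}
A \emph{box} $B=\prod_jB_j$ is a product of intervals, which are integer intervals for $j\in I$. It is a \emph{fixed point} if bound strengthening on the rows leaves it unchanged. A \emph{call} returns $\Prop(B)$, the largest fixed point contained in $B$, which may be empty. The operator $\Prop$ is monotone and idempotent.

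\begin{assumption}[{\cite[Assumption~6.2]{PDFP}}]\label{ass:model}
Calls compute $\Prop$ exactly, and the initial box $B_0$ is a fixed point.
\end{assumption}

\paragraph{Sequential CPR.}
The \emph{plain value} $t_j(B)$ of $j\in I$ is the point of $B_j$ closest to $\lfloor\xs_j\rceil$. Given an order $\pi$ of $I$, sequential CPR starts from $B_0$ and performs one \emph{step} per position. The step for variable $j$ is
\[
B\gets\Prop\big(B\cap\{x_j=t_j(B)\}\big).
\]
The rounding $\xt$ is read from the last box. A step whose result would be empty is a \emph{conflict}. It is resolved by a \emph{recovery rule}, which may be any function of $j$, $B$ and the current rows. The rule may discard rows. It returns a nonempty box inside $B$ that fixes $x_j$ and is a fixed point of the remaining rows, to which $\Prop$ refers from then on. We count a step, including its recovery, as one call. For example, the rule may keep the plain value and discard violated rows, or keep the plain value and discard all rows. With the second rule a run has at most one conflict.

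Domains only shrink during a run. Hence each $t_j(B)$ moves in only one direction, from $\lfloor\xs_j\rceil$ to $\xt_j$, and
\begin{equation}\label{eq:changes}
\text{the plain value of $j$ changes at most $\big|\xt_j-\lfloor\xs_j\rceil\big|\le u_j-\ell_j$ times.}
\end{equation}
We call $j$ \emph{displaced} if $\xt_j\ne\lfloor\xs_j\rceil$.

\begin{lemma}[the guard, {\cite[Theorem~6.3]{PDFP}}]\label{lem:guard}
Let $B$ be a nonempty fixed point, $J$ a sequence of integer variables, and $C:=\Prop(B\cap\{x_j=t_j(B),\ j\in J\})$. Then $C\neq\emptyset$ if and only if sequential CPR, run from $B$ through $J$, has no conflict and gives each $j\in J$ the value $t_j(B)$. In that case the run ends in $C$.
\end{lemma}
\begin{proof}
Let $C\ne\emptyset$. If the current box of the run contains $C$, then the domain of the next variable $j$ contains $t_j(B)$ and lies in $B_j$. So its plain value is $t_j(B)$, and by monotonicity the next box contains $\Prop(C)=C$. By induction, the run has no conflict, assigns the stated values, and ends in a box containing $C$. Conversely, the last box of any such run is a nonempty fixed point inside $B\cap\{x_j=t_j(B),\ j\in J\}$, so it is contained in $C$.
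\end{proof}

%======================================================================
\section{Recursive guarded constraint-propagation rounding}
\label{sec:rounder}

In this section, we state the rounder and show that it reproduces sequential CPR.

Let $S\subseteq I$ be the set of variables that may be batched, divided into one or two \emph{classes}, and let $f:=n-|S|$. Two choices are of interest. For FP~2.0, $S$ consists of the LP-integral variables, and the classes are its binaries and its general integers. When any order is acceptable, $S=I$ is a single class and $f=0$. Variables outside $S$ are never batched. On them, the plain value may be replaced by any value in the domain that is chosen from the current box, such as the violation-guided value of~\cite{PDFP}.

Algorithm~\ref{alg:rec} processes intervals of positions of $\pi$ from left to right. Certain positions, the \emph{pivots}, receive ordinary steps, and the intervals between them are tried as batches. A rejected batch is split at the median position of each class.

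\begin{algorithm}[htb]
\caption{Recursive guarded CPR.}
\label{alg:rec}
\begin{algorithmic}[1]
\Require LP point $\xs$; order $\pi$; the set $S$ and its classes
\State $B\gets B_0$;\quad \textsc{Run}$([n],\text{ the positions of }I\setminus S)$;\quad \Return the rounding in $B$
\Procedure{Run}{$J,Q$} \Comment{$Q\subseteq J$: the pivots}
  \For{each pivot and each maximal interval of $J\setminus Q$, from left to right}
    \State perform the step of sequential CPR on a pivot, and \textsc{Batch} on an interval
  \EndFor
\EndProcedure
\Procedure{Batch}{$J$}
  \State $C\gets\Prop\big(B\cap\{x_j=t_j(B),\ j\in\pi(J)\}\big)$
  \If{$C\neq\emptyset$} $B\gets C$ \Comment{accepted}
  \Else \Comment{rejected}
    \State $Q\gets$ for each class with $a\ge1$ positions in $J$, the $\lceil a/2\rceil$-th of them
    \State \textsc{Run}$(J,Q)$
  \EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{proposition}[exactness]\label{prop:exact}
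Under Assumption~\ref{ass:model}, Algorithm~\ref{alg:rec} returns the rounding of sequential CPR in the order $\pi$. It makes at most $2f+1$ calls, plus five for each rejected batch.
\end{proposition}
\begin{proof}
The pivots and accepted batches partition $[n]$ and are processed from left to right. A rejected batch leaves $B$ unchanged. By Lemma~\ref{lem:guard} and induction, $B$ is always the box that sequential CPR holds at the same position. The top level has $f$ pivots and at most $f+1$ batches. Each rejection creates at most two pivots and three batches.
\end{proof}

No reordering takes place. The output is therefore that of the order $\pi$ even after the random swaps of FP~2.0 have mixed fractional and LP-integral variables.

%======================================================================
\section{The number of propagation calls}
\label{sec:upper}

In this section, we bound the number of rejected batches. A change of a plain value causes a rejection only if the step that makes the change and the variable that undergoes it lie in the same batch. Once a split separates them, the returned box supplies the new value, and the responsible step need not be located. In a random order the two are usually far apart.

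We call a random order \emph{shuffled} if its distribution is invariant under permutations of the variables within each class. A uniformly random order is shuffled. So is the order of FP~2.0 when ties in its ranking are broken uniformly at random: the variables of each class are tied, and the later random swaps treat them symmetrically. For the sequential run in the order $\pi$, let $\gamma$ be the number of conflicts at variables of $S$, and put
\[
\delta:=\sum_{j\in S}\big|\xt_j-\lfloor\xs_j\rceil\big|,\qquad D:=\sum_{j\in S}(u_j-\ell_j)\in[0,\infty].
\]
If the variables of $S$ are LP-integral, then $\delta$ is at most the pump's distance $\sum_{j\in I}|\xs_j-\xt_j|$.

\begin{theorem}[the square-root bound]\label{thm:upper}
Let Assumption~\ref{ass:model} hold.
\begin{enumerate}[nosep,label=(\roman*)]
\item For every order, Algorithm~\ref{alg:rec} makes $O(1+f+k\log(2n/k))$ calls, where $k$ is the number of variables of $S$ that are displaced or have a conflict.
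\item For a shuffled order, with $\bar\gamma:=\E\gamma$ and $\bar\delta:=\E\delta$, the expected number of calls is
\[
O\Big(f+\log 2n+\bar\gamma\log\frac{2n}{\bar\gamma}+\sqrt{\bar\delta\,\log\big(2\min\{n,D/\bar\delta\}\big)}\Big).
\]
The last term is $O(\sqrt D)$.
\end{enumerate}
The constants are absolute, and a term is read as zero when its $k$, $\bar\gamma$ or $\bar\delta$ is zero.
\end{theorem}

The \emph{pattern} of $\pi$ records the position of each variable outside $S$ and the class at every other position. Let $\cF$ be the family of intervals that would be tried if every batch were rejected. It depends only on the pattern, and any two of its members are nested or disjoint. If $J\in\cF$ has $a$ positions of a class, then each member strictly inside $J$ has at most $\lfloor a/2\rfloor$ of them. In particular, such a member has length at most $|J|/2$.

Fix a class with $N\ge1$ variables. Let $r_s$ be the number of its positions after position $s$. Let $m_s$ be the number of its variables that are placed after $s$ and whose plain value is changed by step $s$. Define
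\[
M_h:=\E\sum_{s:\ 2^h\le r_s<2^{h+1}}m_s\quad(0\le h\le\log N),\qquad M_{-1}:=0 .
\]
We call $J\in\cF$ \emph{spoiled} for the class if a step in $J$ changes the plain value of a variable of the class that is placed later in $J$. All these notions refer to the sequential run.

\begin{lemma}\label{lem:spoiled}
For a shuffled order, the expected number of intervals spoiled for the class is at most $6\log(2N)+16\sum_h\sqrt{M_h}$.
\end{lemma}
\begin{proof}
The bound is concave in the $M_h$, so it suffices to prove it conditionally on the pattern. The classes are then arranged independently and uniformly on their positions.

Let $J\in\cF$ have $a\ge1$ positions of the class, and let $r\ge a$ be the number of positions of the class from the start of $J$ onward. Take $s\in J$ with $r_s\ge1$, and condition on the variables at positions $1,\dots,s$. This determines the run through step $s$, and hence the $m_s$ variables that this step changes. Each of them is uniformly distributed over the remaining positions of the class. If $a'$ positions of the class in $J$ have been used, it falls in $J$ with probability $(a-a')/(r-a')\le a/r$. Therefore
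\begin{equation}\label{eq:spoil}
\Pr[J\text{ is spoiled}]\le\frac ar\sum_{s\in J}\E m_s .
\end{equation}

Say that $J$ has type $(i,h)$ if $2^i\le a<2^{i+1}$ and $2^h\le r<2^{h+1}$, and put $g:=h-i\ge0$. Intervals of the same type are disjoint, because nesting halves $a$. Each contains at least $2^i$ of the last $2^{h+1}$ positions of the class, so there are at most $2^{g+1}$ of them. For fixed $h$, the types with $g\le1$ thus contribute at most $6$.

If $g\ge2$, then $a<2^{h-1}$, so $2^{h-1}<r_s<2^{h+1}$ for all $s\in J$. Also $a/r<2^{1-g}$. By~\eqref{eq:spoil} and disjointness, the expected number of spoiled intervals of this type is at most $2\min\{2^g,2^{-g}M\}$, where $M:=M_{h-1}+M_h$. Splitting the sum over $g$ at $2^g=\sqrt M$ gives two geometric series, with total at most
\[
8\sqrt M\le8\sqrt{M_{h-1}}+8\sqrt{M_h}.
\]
Summing over the at most $\log(2N)$ values of $h$ completes the proof.
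\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Proposition~\ref{prop:exact}, it suffices to count rejected batches. The members of $\cF$ with length in $[2^i,2^{i+1})$ are disjoint. So if a random set of positions has expected size $y\in(0,n]$, the expected number of members that meet it is at most
\begin{equation}\label{eq:marked}
\sum_{i\ge0}\min\{y,\,n2^{-i}\}\le y\big(\log(n/y)+3\big).
\end{equation}
By Lemma~\ref{lem:guard}, a rejected batch contains a conflict or is spoiled for some class. A spoiled interval contains a displaced variable by~\eqref{eq:changes}, so~\eqref{eq:marked} proves (i).

For (ii), the intervals containing a conflict are covered by~\eqref{eq:marked} with $y=\bar\gamma$. By Lemma~\ref{lem:spoiled}, it remains to bound $\sum_h\sqrt{M_h}$ for each class. From~\eqref{eq:changes} we obtain
\[
\sum_hM_h\le\bar\delta\qquad\text{and}\qquad M_h\le2^{h+1}D/N .
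\]
For the second bound, note that $M_h$ counts only changes of variables at the last $2^{h+1}$ positions of the class, and that the variable at each such position has expected range at most $D/N$.

Assume $\bar\delta>0$. The indices with $2^{h+1}D/N\le\bar\delta$ contribute a geometric series of sum $O(\sqrt{\bar\delta})$. The others satisfy $N\bar\delta/(2D)<2^h\le N$ and $h\ge0$, so there are at most $1+\log(2\min\{n,D/\bar\delta\})$ of them. The Cauchy--Schwarz inequality bounds their contribution as claimed. Finally, $y\log(2D/y)=O(D)$ for $0<y\le D$.
\end{proof}

For example, suppose that all integer variables are binary and that propagation stops after the first conflict. Then the FP~2.0 order with random tie-breaking needs $O(f+\sqrt n)$ expected calls on every instance, and a uniformly random order needs $O(\sqrt n)$.

To compare with lower bounds, let $\mathcal I(n,k)$ be the set of pure-binary instances with $n$ variables that satisfy Assumption~\ref{ass:model} and on which sequential CPR, in every order, has no conflict and displaces at most $k$ variables.

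\begin{corollary}\label{cor:binary}
Let $n\ge2$ and $1\le k\le n$. On $\mathcal I(n,k)$, Algorithm~\ref{alg:rec} with $S=I$ makes $O(k\log(2n/k))$ calls in any order. If $k\ge\log n$, it makes $O(\sqrt{k\log(2n/k)})$ expected calls in a uniformly random order.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:upper} with $f=\gamma=0$ and $D=n$. On $(0,n]$, the function $y\log(2n/y)$ is within a constant factor of the increasing function $y\ln(en/y)$. So we may replace the displacement by $k$, and $\log^2(2n)=O(k\log(2n/k))$ for $k\ge\log n$.
\end{proof}

%======================================================================
\section{Optimality of the square-root bound}
\label{sec:lower}

In this section, we prove that the second bound of Corollary~\ref{cor:binary} is optimal. Section~\ref{sec:hard} describes the instances, Section~\ref{sec:ineq} proves an inequality that limits what one call can reveal, and Section~\ref{sec:explore} completes the proof.

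A \emph{black-box rounder} knows $\xs$ and $B_0$, and learns about the rows only through calls $\Prop(B)$ on boxes $B\subseteq B_0$ of its choice. It may be adaptive and randomized, and its other computations are free. It \emph{solves} a set of instances if, on each of them, it returns with probability at least $2/3$ a sequential CPR rounding for some order. Its \emph{cost} is the largest expected number of calls over these instances.

\begin{theorem}[the matching lower bound]\label{thm:lower}
For all sufficiently large $n$ and all integers $k$ with $\log n\le k\le n$, every black-box rounder that solves $\mathcal I(n,k)$ has cost $\Omega(\sqrt{k\log(2n/k)})$. This holds already on the instances with one fractional coordinate.
\end{theorem}

\subsection{The hard instances}
\label{sec:hard}

Let $N:=n-1$, and let $\cH$ be a family of subsets of $[N]$, each of size at least two. Consider the binary variables $x_1,\dots,x_N,z$ and the rows
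\begin{equation}\label{eq:hard}
x_j+2z\ge1\quad(j\in[N]),\qquad z-\sum_{j\in T}x_j\le\tfrac12\quad(T\in\cH).
\end{equation}
The point $\xs=0$, $z^*=\frac12$ satisfies all rows with equality. Fixing any $x_j$ to $0$ forces $z=1$, which turns the second group into covering rows. For a nonempty box $B$, put $R(B):=\{j:1\in B_j\}$. We call $j$ \emph{critical} in a set $R$ if $T\cap R=\{j\}$ for some $T\in\cH$.

\begin{lemma}\label{lem:hard}
Let $R:=R(B)$.
\begin{enumerate}[nosep,label=(\roman*)]
\item If $R=[N]$, then $\Prop(B)$ does not depend on $\cH$. If $R\ne[N]$, then $\Prop(B)$ is empty when $B_z=\{0\}$ or some $T\in\cH$ misses $R$. Otherwise it is obtained from $B$ by fixing $z$ and the critical variables of $R$ to $1$.
\item In every order, sequential CPR has no conflict and returns $z=1$ together with the indicator vector of a minimal hitting set of $\cH$. If $|\cH|\le k$, this set has at most $k$ elements and the instance lies in $\mathcal I(n,k)$.
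\end{enumerate}
\end{lemma}
\begin{proof}
(i) No row lowers the upper bound of an $x_j$, and the row of $T$ has no effect when $|T\cap R|\ge2$. This settles $R=[N]$, and $B_0$ is a fixed point. If $R\neq[N]$, the first group forces $z=1$ and has no further effect. The row of $T$ is then violated if $T\cap R=\emptyset$, and forces $x_j=1$ if $T\cap R=\{j\}$.

(ii) The first step sets $z=1$, by rounding or by propagation. By (i) and induction, $R$ stays a hitting set, and the $x_j$ fixed to $1$ are exactly the critical ones. Indeed, a step on an unfixed $x_j$ removes a noncritical element from $R$. At the end every element of $R$ is critical, so $R$ is minimal and $|R|\le|\cH|$. The displaced variables are the elements of $R$.
\end{proof}

\subsection{An inequality for biased random sets}
\label{sec:ineq}

A call is informative when many unknown sets $T$ meet $R$ exactly once, and it fails when one of them misses $R$. We show that, for sets with log-uniform density, the measure of the first event is bounded by about the square root of the measure of the second. This must hold after arbitrary earlier calls.

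Let $\mu_p$ be the distribution of a random subset that contains each element independently with probability $p$. For a family $\cR$ of subsets of $[N]$, put
\[
\cE(\cR):=\{T:\ |T\cap R'|\ge2\text{ for all }R'\in\cR\},\qquad
\cU(\cR):=\{T:\ T\cap R'\ne\emptyset\text{ for all }R'\in\cR\}.
\]
We use Harris's inequality~\cite{Harris}: under $\mu_p$, the probability that several increasing events all occur is at least the product of their probabilities.

\begin{lemma}\label{lem:twice}
Fix $W\subseteq[N]$ and $\cR$. Let $\alpha(p)$ and $\beta(p)$ be the probabilities that a $\mu_p$-random subset of $W$ lies in $\cU:=\cU(\cR)$ and in $\cE:=\cE(\cR)$, respectively. For $0<p\le\frac12$,
\[
\alpha(p)\le p+2\,\beta(2p)^{3/8}\,\beta(4p/3)^{1/8}.
\]
\end{lemma}
\begin{proof}
We may assume that $\alpha:=\alpha(p)\ge p$. Draw $Y\subseteq W$ from $\mu_{2p}$, and split it into $X$ and $X'$ by fair coins. Put $\psi(Y):=\Pr[X,X'\in\cU\mid Y]$.

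\emph{Step 1.} We use the spectral computation known from intersecting families~\cite{Friedgut}. Both $X$ and $X'$ have law $\mu_p$. Different elements are independent, and for each element the two indicators have correlation $-\rho$, where $\rho:=p/(1-p)\le1$. Let $\hat\varphi(V)$ be the coefficients of the indicator of $\cU$ in the orthonormal $p$-biased Fourier basis. Then
\[
\E\psi=\sum_{V\subseteq W}\hat\varphi(V)^2(-\rho)^{|V|}\ge\alpha^2-\rho\,\alpha(1-\alpha)=\frac{\alpha(\alpha-p)}{1-p}\ge(\alpha-p)^2 .
\]

\emph{Step 2.} Fix $Y$ with $\psi:=\psi(Y)>0$. It contains two disjoint members of $\cU$, so $Y\in\cE$. Let $Y'$ keep each element of $Y$ independently with probability $2/3$. We claim that
\begin{equation}\label{eq:thin}
\Pr[Y'\in\cE\mid Y]\ge(\psi/4)^4 .
\end{equation}
For $V\subseteq Y$, put $g(V):=\Pr[Y'\setminus V\in\cU\mid Y]$. Assign the elements of $Y$ independently and uniformly to parts $V_1,\dots,V_4$, and realize the split as $X=V_3\cup V_4$ and $X'=V_1\cup V_2$. Given $V_1$, the set $X$ is distributed as $Y'\setminus V_1$. Hence
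\[
\Pr[X,X'\in\cU\text{ and }g(V_1)<\psi/4]<\psi/4,
\]
and the same holds for the other three parts. Since $\Pr[X,X'\in\cU]=\psi$, some partition satisfies $g(V_i)\ge\psi/4$ for all $i$. Fix it. The four events $Y'\setminus V_i\in\cU$ are increasing in $Y'$, so they all occur with probability at least $(\psi/4)^4$. In that case $Y'$ lies in $\cU$ and stays there after the deletion of any one element, so $Y'\in\cE$. This proves~\eqref{eq:thin}.

\emph{Step 3.} By Step~2, $\Pr[\psi>0]\le\beta(2p)$. Since $Y'$ has law $\mu_{4p/3}$, inequality~\eqref{eq:thin} gives $\E\psi^4\le4^4\beta(4p/3)$. By H\"older's inequality,
\[
(\alpha-p)^2\le\E\psi\le\Pr[\psi>0]^{3/4}(\E\psi^4)^{1/4}\le4\,\beta(2p)^{3/4}\beta(4p/3)^{1/4}.\qedhere
\]
\end{proof}

For $0<p_0<p_1\le1/48$, define two measures on the subsets of $[N]$:
\[
\nu_0:=\int_{p_0}^{p_1}\mu_p\,\frac{dp}p,\qquad\nu:=\int_{p_0}^{2p_1}\mu_p\,\frac{dp}p .
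\]
The constant in the next proposition does not depend on the ratio $p_1/p_0$. This is what makes the logarithmic factor in Theorem~\ref{thm:lower} tight.

\begin{proposition}\label{prop:sqrt}
For every $\cR$ and every $R\subseteq[N]$, let $Z:=\nu\{T\in\cE(\cR):T\cap R=\emptyset\}$. Then
\[
\nu_0\{T\in\cE(\cR):|T\cap R|=1\}\le p_1+51\sqrt Z .
\]
\end{proposition}
\begin{proof}
Assume $R\neq\emptyset$. For $i=0,1$, let $w_i(p):=\mu_p\{T\in\cE(\cR):|T\cap R|=i\}$, and put $\lambda:=p|R|$. Take $W:=[N]\setminus R$ in Lemma~\ref{lem:twice}. If $T\in\cE(\cR)$ meets $R$ once, then $T\setminus R\in\cU(\cR)$. Hence
\[
w_1(p)\le\lambda(1-p)^{|R|-1}\alpha(p),\qquad w_0(p)=(1-p)^{|R|}\beta(p).
\]
Using $y\le-\ln(1-y)\le y+y^2$ on $[0,\frac12]$, we have for $p\le1/48$
\[
\ln(1-p)-\tfrac38\ln(1-2p)-\tfrac18\ln\big(1-\tfrac43p\big)\le-\tfrac p{12}+2p^2\le-\tfrac p{24}.
\]
Lemma~\ref{lem:twice} therefore gives
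\[
w_1(p)\le\frac{p\lambda e^{-\lambda}+2\lambda e^{-\lambda/24}\,w_0(2p)^{3/8}w_0(4p/3)^{1/8}}{1-p}
\le p+3\lambda e^{-\lambda/24}\sqrt{w_0(2p)+w_0(4p/3)} .
\]
Integrate over $[p_0,p_1]$ against $dp/p=d\lambda/\lambda$. Each of $w_0(2p)$ and $w_0(4p/3)$ has integral at most $Z$, and $\int_0^\infty\lambda^2e^{-\lambda/12}\,d\lambda/\lambda=144$. By the Cauchy--Schwarz inequality, the integral of $w_1$ is at most $p_1+36\sqrt{2Z}\le p_1+51\sqrt Z$.
\end{proof}

\subsection{Proof of the lower bound}
\label{sec:explore}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Replacing $k$ by $\min\{k,\lfloor N/16\rfloor\}$ changes the claimed bound by a constant factor. So we may assume $\max\{48,\ln N\}\le k\le N/16$. Given a rounder of cost $\bar q$, allow it only $q:=\lfloor6\bar q\rfloor$ calls, with an arbitrary output if it needs more. By Markov's inequality, it still succeeds with probability at least $1/2$ on each instance~\eqref{eq:hard} with $|\cH|\le k$.

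\emph{Step 1: a random instance.} Put
\[
p_0:=\frac8N,\qquad p_1:=\frac1k,\qquad L:=\ln\frac{p_1}{p_0}\ge\ln2,\qquad K:=\frac{k}{2(L+\ln2)} .
\]
Then $\max\{\frac12,\frac k{4L}\}\le K\le k$. Draw a Poisson process of points $(\tau,T)\in[0,1]\times2^{[N]}$ with intensity $K\,d\tau\otimes\nu$. Let $\cH$ consist of the sets $T$ of size at least two that occur. The expected number of points is $k/2$, so $|\cH|\le k$ with probability at least $1/2$. We can therefore fix the rounder's random bits so that the event
\[
G:=\{|\cH|\le k\text{ and the output is a CPR rounding}\}
\]
has probability at least $1/4$. We append one more call, whose set $R(B)$ is the support $R^*$ of the output $x$.

\emph{Step 2: answering the calls.} We reveal the process gradually. For each label $\tau$ we maintain a family $\cR_\tau$, initially $\{[N]\}$, and call $(\tau,T)$ \emph{unexplored} if $T\in\cE(\cR_\tau)$. To answer a call with $R=R(B)$, we increase $\tau$ from $0$ and reveal each unexplored point with $|T\cap R|\le1$. We stop at the first such point with $T\cap R=\emptyset$. Let $\theta$ be its label, or $\theta:=1$ if there is none. We then add $R$ to $\cR_\tau$ for all $\tau\le\theta$.

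At all times, each point with $|T|\ge2$ is either revealed or unexplored. If the scan stops at a point, we know a member of $\cH$ that misses $R$. Otherwise we know all members that meet $R$ at most once. In both cases the revealed points determine the answer, by Lemma~\ref{lem:hard}(i), and hence the next call.

The process consists of finitely many independent Poisson processes on $[0,1]$, one for each $T$. A scan continues some of them from where they were last inspected, up to a stopping time. By memorylessness, given everything revealed, the unexplored points again form a Poisson process with intensity $K\,d\tau\otimes\nu$ on the unexplored region.

\emph{Step 3: the progress of one call.} Define
\[
\Phi:=K\int_0^1\nu_0\{T:\ |T|\ge2,\ T\notin\cE(\cR_\tau)\}\,d\tau ,
\]
which is initially zero. Condition on the history before a call with set $R$, and put $Z_\tau:=\nu\{T\in\cE(\cR_\tau):T\cap R=\emptyset\}$. By Proposition~\ref{prop:sqrt} and $\nu_0\le\nu$, the call increases $\Phi$ by at most
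\[
K\int_0^\theta\big(Z_\tau+p_1+51\sqrt{Z_\tau}\big)\,d\tau .
\]
For $\tau<1$ we have $\Pr[\theta>\tau]=\exp(-K\int_0^\tau Z_\sigma\,d\sigma)$. Hence
\[
\E\int_0^\theta KZ_\tau\,d\tau=1-\exp\Big(-K\int_0^1Z_\tau\,d\tau\Big)\le1 .
\]
Since $\theta\le1$, the Cauchy--Schwarz inequality gives $\E\int_0^\theta\sqrt{KZ_\tau}\,d\tau\le1$. With $Kp_1\le1$, the expected increase is at most $2+51\sqrt K$. After the last call,
\begin{equation}\label{eq:phi}
\E\Phi\le(q+1)\big(2+51\sqrt K\big).
\end{equation}

\emph{Step 4: the progress required.} On $G$, the set $R^*$ hits $\cH$ and has at most $k$ elements, by Lemma~\ref{lem:hard}(ii). So the last scan has $\theta=1$, and afterwards no pair $(\tau,T)$ with $T\cap R^*=\emptyset$ is unexplored. For $p\in[p_0,p_1]$,
\[
\mu_p\{T\cap R^*=\emptyset\}\ge\Big(1-\frac1k\Big)^k\ge\frac13,\qquad
\mu_p\{|T|\le1\}\le\frac{Np}{(Np-1)^2}\le\frac8{49}<\frac16,
\]
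where the second bound is Chebyshev's inequality. Thus $\Phi\ge KL/6$ on $G$, and $\E\Phi\ge KL/24$. With~\eqref{eq:phi} and the lower bounds on $K$, this gives
\[
q+1=\Omega\big(L\sqrt K\big)=\Omega\big(\sqrt{kL}\big).
\]
Finally, $L=\ln(N/(8k))=\Omega(\log(2n/k))$, and $kL\to\infty$ as $n\to\infty$.
\end{proof}

The scan reveals whole rows. So the bound persists for an engine that also reports the row behind every fixing and, on failure, one violated row of its choice.

%======================================================================
\section{What the square root requires}
\label{sec:needs}

In this section, we remove in turn the three resources that Theorem~\ref{thm:upper}(ii) uses: the choice of the order, the returned box, and randomness.

\begin{theorem}\label{thm:needs}
Let $n$ be sufficiently large and $1\le k\le n$. A black-box rounder that solves $\mathcal I(n,k)$ has cost
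\begin{enumerate}[nosep,label=(\roman*)]
\item $\Omega(k\log(2n/k))$ if it must return the rounding for the order that sorts the variables by increasing fractionality and breaks ties by index;
\item $\Omega(k\log(2n/k))$ if a call tells it only whether $\Prop(B)$ is empty;
\item $\Omega(k)$ if it is deterministic.
\end{enumerate}
\end{theorem}
\begin{proof}
We use the instances~\eqref{eq:hard} and may assume $k\le N/16$. For (i) and (ii), we truncate the rounder to $q=\lfloor6\bar q\rfloor$ calls as before and fix its random bits. It then succeeds on at least half of the instances described below. We pad each run to exactly $q$ calls.

(i) The order is $x_1,\dots,x_N,z$. For $2\le d_1<\dots<d_k\le N$, let $\cH$ consist of the sets
\[
T_i:=[d_i]\setminus\{d_1,\dots,d_{i-1}\},\qquad i\in[k].
\]
Each contains $1$ and $d_i$. By induction, when CPR reaches $x_j$, the current set $R(B)$ consists of $j,\dots,N$ and the $d_i<j$, and $j$ is critical exactly if it is some $d_i$. So the rounding has support $\{d_1,\dots,d_k\}$, and the $\binom{N-1}k$ instances have distinct answers.

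Consider a call with $R=\{r_1<r_2<\cdots\}$. Let $h$ be the length of the longest common prefix of $(r_1,r_2,\dots)$ and $(d_1,\dots,d_k)$. For $i\le h$ we have $T_i\cap R=\{r_i\}$. Suppose $h<k$. If $r_{h+1}$ does not exist or exceeds $d_{h+1}$, then $T_{h+1}$ misses $R$. Otherwise $r_{h+1}$ lies in every $T_i$ with $i>h$. There are thus only three cases: some set misses $R$, or the critical elements are $r_1,\dots,r_h$, or they are $r_1,\dots,r_{h+1}$. By Lemma~\ref{lem:hard}(i), the number $h$ and the case determine the answer to the call.

Let $H$ be the largest value of $h$ in the earlier calls, initially $0$. Those calls and their values of $h$ determine $d_1,\dots,d_H$. So the next $h$ is determined by the increment $\max\{h-H,0\}$: if the increment is zero, $h$ is found by comparing $R$ with $d_1,\dots,d_H$. A run is therefore determined by $q$ cases and $q$ nonnegative increments of sum at most $k$. Hence
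\[
\frac12\binom{N-1}k\le3^q\binom{q+k}k\le6^q2^k,
\]
which gives $q\log6\ge k\log\frac{N-1}{4k}$.

(ii) Let $\cH$ be a uniformly random family of $k$ disjoint pairs. Its minimal hitting sets are its $2^k$ transversals. By symmetry, a fixed output is correct with probability at most $2^k/\binom Nk$. The rounder has at most $2^q$ possible outputs, so $2^{q+k}\ge\frac12\binom Nk$ and $q\ge k\log\frac N{4k}$.

(iii) We build a family $\cH$ of disjoint pairs while answering the calls. If at least two unpaired elements lie outside $R$, we pair two of them. If exactly one does, we pair it with another unpaired element. We then answer according to the current $\cH$. At this point either a pair misses $R$ or all unpaired elements lie in $R$, so later pairs do not change the answer. If the rounder stops after fewer than $k$ calls, take a pair $T$ of unpaired elements. Both $\cH$ and $\cH\cup\{T\}$ have at most $k$ members and agree with all answers. The minimal hitting sets of the first avoid $T$, and those of the second meet it. So the output is wrong for one of the two.
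\end{proof}

%======================================================================
\section{Conclusion}
\label{sec:conclusion}

We have determined, up to constant factors, the number of propagation calls needed for a CPR rounding of a conflict-free binary instance with at most $k$ displaced variables, for all $k\ge\log n$. Breaking ties by index costs $\Theta(k\log(2n/k))$ calls in the worst case. A random order reduces this to its square root, which recursive use of the guard attains and no black-box rounder improves.

Our results count calls in the exact propagation model. A rejected batch can waste row operations, so fewer calls need not mean less time on a CPU with incremental propagation. The count matters most where each call has a large fixed cost, as on a GPU, and we have not run experiments. The lower bounds do not apply to algorithms that read the matrix directly. We do not claim that Theorem~\ref{thm:upper} is optimal for $k<\log n$, in its conflict term, or in its dependence on the ranges of general integers.

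\end{document}
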